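\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary analysis of IETI-DP methods for discontinuous Galerkin
Isogeometric Analysis on planar domains with T-junctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Dual-Primal Isogeometric Tearing and Interconnecting (IETI-DP)
solver with fat vertices that Schneckenleitner and Takacs proposed for
discontinuous Galerkin discretizations of diffusion problems on planar
multi-patch domains with T-junctions. For uniformly regular geometry functions,
quasi-uniform grids, interfaces of length comparable to the patch size and a
sufficiently large penalty parameter, they bounded the condition number by
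$Cp(1+\log p+\log(H/h))^2$. Here, $p$ is the spline degree and $H/h$ is the
largest ratio of patch size to grid size. We give a short, self-contained proof
under the same assumptions. It rests on one extension lemma, which is obtained
from two orthogonal expansions in one variable. No grid hierarchy, interpolation
theory or theory of fractional Sobolev spaces is needed. The proof also yields
the sharper bound $C(p(1+\log p)+\log^2(H/h))$.
\end{abstract}

\section{Introduction}
\label{sec:1}

Isogeometric Analysis (IgA), \cite{HCB}, discretizes partial differential
equations with the kind of spline functions that describe the geometry in
computer aided design. A realistic domain consists of several patches. Where the
parameterizations or the grids of adjacent patches do not fit together, the
patches can be coupled by the symmetric interior penalty discontinuous Galerkin
(SIPG) method, cf.~\cite{Arnold}. This remains possible if a corner of one patch
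lies inside an edge of another. Such T-junctions arise, for example, when one
part of a machine slides along another.

The Dual-Primal Finite Element Tearing and Interconnecting method~\cite{Farhat}
was carried over to IgA in~\cite{Kleiss}, where it became the IETI-DP method.
Its variants for discontinuous Galerkin (dG) discretizations use the artificial
interfaces from~\cite{DGS}, see~\cite{HL,Hofer}. Schneckenleitner and Takacs
derived bounds that are explicit in the spline degree $p$, first for conforming
discretizations~\cite{ST1}, then for dG discretizations~\cite{ST2}, and finally
for decompositions with T-junctions~\cite{ST3}. In the last paper, every basis
function that is active at a vertex is primal (fat vertices). The main theorem
there bounds the condition number by
\begin{equation}\label{eq:old}
  C\,p\,\Big(1+\log p+\max_k\log\frac{H_k}{h_k}\Big)^2,
\end{equation}
where $H_k$ and $h_k$ are the patch and grid sizes. It assumes a planar domain,
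uniformly regular geometry functions, quasi-uniform grids, interfaces of length
comparable to the patch size and a sufficiently large penalty parameter.

The proof in~\cite{ST3}, which is the only one we know of, works in $H^{1/2}$
on the patch boundaries. It imports four results from~\cite{ST1}: a bound for
the discrete harmonic extension, obtained from a hierarchy of nested spline
spaces, a fractional inverse estimate, a discrete embedding into $L_\infty$, and
a lemma that splits the $H^{1/2}$-seminorm into edge contributions. Two further
lemmas control the functions on the artificial interfaces.

We replace this chain by one extension lemma, which we prove from scratch. With
fat vertices, the difference between a trace and its copy on the artificial
interface is a spline on the grid of a single patch, and it vanishes outside the
interface. Up to an $L_2$-error that the penalty term controls, it is the trace
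of an $H^1$-function. A cosine series shows that such a spline has a good
approximation with zero end values at every length scale. This bounds its
coefficients in the discrete Dirichlet eigenbasis of the edge, and we extend
each eigenfunction into the patch separately. Under the assumptions listed
above, the outcome is the bound
\begin{equation}\label{eq:new}
  C\,\Theta,\qquad\text{where}\qquad
  \Theta:=p\,(1+\log p)+\max_k\log^2\frac{H_k}{h_k},
\end{equation}
which implies~\eqref{eq:old}. Apart from basic analysis and linear algebra, we
only use two classical inverse inequalities for polynomials.

The individual devices have predecessors. The algebraic reduction is due to
Mandel, Dohrmann and Tezaur~\cite{MDT}, and the scaling weights and the penalty
term are handled as in~\cite{ST3}. The degree-robust approximation estimate and
the idea of its proof are due to Sande, Manni and Speleers~\cite{SMS}. Combining
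a maximum norm bound with a cut-off is the classical route to edge lemmas,
cf.~\cite{BPS}. We obtain that bound by the Fourier argument of Brezis and
Gallouet~\cite{BG}. A trace estimate formulated scale by scale appears
in~\cite{TakacsDG}. Liftings by discrete eigenfunctions are known for
polynomials, see Costabel, Dauge and Demkowicz~\cite{CDD}, who combine them with
an interpolation theorem for polynomial spaces. For splines, related edgewise
extensions were constructed by Takacs~\cite{TakacsBih} for the biharmonic
problem, and truncated powers serve as extension profiles in, e.g.,~\cite{TT}.
Our contribution is the short path through these ideas, in which the tail
estimate~\eqref{eq:tail} takes the place of an interpolation theorem, and the
resulting bound~\eqref{eq:new}.

Sections~\ref{sec:2} and~\ref{sec:3} recall the model problem and its
discretization. Section~\ref{sec:4} describes the solver and states the theorem,
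and Section~\ref{sec:5} draws conclusions. All proofs are collected in the
Appendix. Since the solver is unchanged, we refer to~\cite{ST3} for numerical
experiments.

\section{The model problem}
\label{sec:2}

The setting is that of~\cite{ST3}. Let $\Omega\subset\mathbb R^2$ be a bounded,
simply connected Lipschitz domain, divided into non-overlapping patches
$\Omega^{(k)}=G_k(\widehat\Omega)$, $k=1,\ldots,K$, with diameters $H_k$. Here,
$\widehat\Omega:=(0,1)^2$, and each geometry function $G_k$ is a bi-Lipschitz
map between the closures. The part of $\partial\Omega^{(k)}$ on the Dirichlet
boundary $\partial\Omega$ consists of whole edges.

We write $\ell\in\mathcal N_\Gamma(k)$ if $\ell\ne k$ and the interface
$\Gamma^{(k,\ell)}:=\partial\Omega^{(k)}\cap\partial\Omega^{(\ell)}$ has
positive length. As in~\cite{ST3}, the pre-image of an interface under either
geometry function is a segment of one side of $\widehat\Omega$. It need not be
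the whole side, and the two parameterizations need not agree. The end points of
the interfaces, whether regular corners or T-junctions, are called vertices.

Given a source $f$ and a coefficient $\alpha$ that equals a constant
$\alpha_k>0$ on $\Omega^{(k)}$, we seek $u\in H^1_0(\Omega)$ with
\[
  \int_\Omega\alpha\,\nabla u\cdot\nabla v\;\mathrm dx=\int_\Omega fv\;\mathrm dx
  \qquad\text{for all }v\in H^1_0(\Omega).
\]

\section{The isogeometric SIPG discretization}
\label{sec:3}

Let $p\ge1$. For a $p$-open knot vector $\Xi$ on $[0,1]$ whose inner knots have
multiplicities between $1$ and $p$, let $S[p,\Xi]$ be the associated space of
splines of degree $p$. Each patch carries two such knot vectors and the space
\[
  V^{(k)}:=\big\{v:\ v\circ G_k\in S[p,\Xi^{(k,1)}]\otimes S[p,\Xi^{(k,2)}],\ \
  v=0\text{ on }\partial\Omega\cap\partial\Omega^{(k)}\big\},
\]
with the mapped tensor-product B-splines as basis. The largest and the smallest
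length of a non-empty knot span of the patch are $\widehat h_k$ and
$\widehat h_{\min,k}$, and $h_k:=\widehat h_kH_k$.

The SIPG method is the Galerkin method on $V^{(1)}\times\cdots\times V^{(K)}$
for the symmetric bilinear form determined by
\begin{equation}\label{eq:sipg}
\begin{aligned}
  a_h(v,v):=\sum_{k=1}^K\alpha_k\bigg(|v^{(k)}|_{H^1(\Omega^{(k)})}^2
  &-\sum_{\ell\in\mathcal N_\Gamma(k)}\int_{\Gamma^{(k,\ell)}}
    \frac{\partial v^{(k)}}{\partial n_k}\,(v^{(k)}-v^{(\ell)})\;\mathrm ds\\
  &+\sum_{\ell\in\mathcal N_\Gamma(k)}\sigma_{k\ell}\,
    \|v^{(k)}-v^{(\ell)}\|_{L_2(\Gamma^{(k,\ell)})}^2\bigg).
\end{aligned}
\end{equation}
Here, $n_k$ is the outer unit normal of $\Omega^{(k)}$,
$\sigma_{k\ell}:=\delta p^2/\min\{h_k,h_\ell\}$, and $\delta$ is the penalty
parameter.

\section{The dG IETI-DP solver}
\label{sec:4}

We recall the method from~\cite{ST3} and then state the estimate.

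\subsection{Local spaces and local matrices}

Every patch receives its own copies of the traces of its neighbors. With
$V^{(k,\ell)}:=\{v|_{\Gamma^{(k,\ell)}}:v\in V^{(\ell)}\}$, we set
\[
  V_e^{(k)}:=V^{(k)}\times\prod_{\ell\in\mathcal N_\Gamma(k)}V^{(k,\ell)}
  \qquad\text{and}\qquad V_e:=V_e^{(1)}\times\cdots\times V_e^{(K)}.
\]
A function $v\in V_e$ has the components $v^{(k)}$ and $v^{(k,\ell)}$ and the
coefficient vector $\underline v$. The basis of $V^{(k,\ell)}$ consists of the
non-zero restrictions of the basis functions of $V^{(\ell)}$, which we call
their copies.

Replacing $v^{(\ell)}$ by $v^{(k,\ell)}$ in the $k$-th summand
of~\eqref{eq:sipg} gives a quadratic form on $V_e^{(k)}$. Its matrix is
$A^{(k)}$, and $A:=\operatorname{diag}(A^{(1)},\ldots,A^{(K)})$.

\subsection{Primal degrees of freedom}

A basis function of $V^{(k)}$ is called \emph{interior} if it vanishes on
$\partial\Omega^{(k)}$, \emph{primal} if it is non-zero at some vertex, and
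\emph{dual} otherwise. A copy has the same type as its original. The subspace
$\widetilde V\subseteq V_e$ is defined by requiring that each primal basis
function has the same coefficient as all of its copies.

\subsection{The jump matrix}\label{subs:jump}

The part of $\partial\Omega^{(k)}$ on which a dual basis function of $V^{(k)}$
is positive is connected and contains no vertex. It therefore lies inside a
single interface $\Gamma^{(k,\ell)}$, and the function has exactly one copy,
which belongs to $V^{(\ell,k)}$. So the dual degrees of freedom form disjoint
pairs. The matrix $B$ has one row for each pair, with the entries $+1$ and $-1$
at the two members and zeros elsewhere.

\subsection{IETI system and preconditioner}

Let $\widetilde A$ and $\widetilde B$ arise from $A$ and $B$ by dropping the
primal degrees of freedom. Let the columns of $\Psi$ represent a basis of the
$A$-orthogonal complement, in $\widetilde V$, of the functions whose primal
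coefficients vanish. The system for the Lagrange multipliers has the matrix
\[
  F:=\widetilde B\widetilde A^{-1}\widetilde B^\top
     +B\Psi(\Psi^\top A\Psi)^{-1}\Psi^\top B^\top .
\]
It is solved by conjugate gradients with the scaled Dirichlet preconditioner
\[
  M_{\mathrm{sD}}:=B_\Gamma D^{-1}SD^{-1}B_\Gamma^\top .
\]
The index $\Gamma$ denotes the restriction to the dual and primal degrees of
freedom, and $S$ is the Schur complement of $A$ after eliminating the interior
ones. The matrix $D$ is diagonal. For a dual degree of freedom of $V_e^{(k)}$ on
$\Gamma^{(k,\ell)}$, the entry of $D^{-1}$ is
\[
  \theta_{k\ell}:=\frac{\alpha_\ell}{\alpha_k+\alpha_\ell}.
\]
The entries for the primal degrees of freedom do not affect $M_{\mathrm{sD}}$.

\subsection{Condition number estimate}

The constants are numbered as in~\cite{ST3}.

\begin{theorem}\label{thrm:main}
Let $C_1,C_3,C_4>0$ be such that, for every patch $\Omega^{(k)}$,
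\begin{itemize}
\item $\|\nabla G_k\|_{\ell^2}\le C_1H_k$ and
      $\|(\nabla G_k)^{-1}\|_{\ell^2}\le C_1/H_k$ on the closure of
      $\widehat\Omega$,
\item $C_3H_k\le|\Gamma^{(k,\ell)}|$ for all $\ell\in\mathcal N_\Gamma(k)$, and
\item $\widehat h_k\le C_4\,\widehat h_{\min,k}$.
\end{itemize}
Let $\delta\ge\delta^*$, where the coercivity threshold $\delta^*$ from
Lemma~\ref{lem:coercive} depends only on $C_1$ and $C_4$. Then
\[
\begin{aligned}
  \kappa(M_{\mathrm{sD}}F)
  &\le C\Big(p\,(1+\log p)+\max_{k=1,\ldots,K}\log^2\frac{H_k}{h_k}\Big)\\
  &\le C\,p\,\Big(1+\log p+\max_{k=1,\ldots,K}\log\frac{H_k}{h_k}\Big)^2
\end{aligned}
\]
with a constant $C$ that depends only on $C_1$, $C_3$ and $C_4$.
\end{theorem}

In particular, $C$ does not depend on $K$, $\delta$, the coefficients
$\alpha_k$, the knot multiplicities or the ratios $h_k/h_\ell$. The condition
$\delta\ge\delta^*$ spells out the standing assumption of~\cite{ST2,ST3} that
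the penalty is large enough to make the local energy equivalent to the local
dG-norm. The bound $C_2$ from~\cite{ST3} on the number of patches at a vertex is
not used.

\section{Conclusions}
\label{sec:5}

The condition number bound of~\cite{ST3} follows from an explicit extension of
one spline from one interface, and T-junctions need no separate treatment. Under
the assumptions of Theorem~\ref{thrm:main}, the degree and the grid size enter
the bound additively. The term that is more than polylogarithmic in $p$ comes
only from the discrete eigenfunctions with frequencies above $1/\widehat h_k$.
We do not claim that this term is sharp.

\section*{Appendix}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{theorem}{0}

We work under the assumptions of Theorem~\ref{thrm:main}. The notation
$a\lesssim b$ means $a\le cb$ with $c$ depending only on $C_1$, $C_3$ and $C_4$,
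and $a\eqsim b$ means $a\lesssim b\lesssim a$. We abbreviate
$\|\cdot\|_T:=\|\cdot\|_{L_2(T)}$, and likewise for scalar products. The index
is omitted for $T=(0,1)$. The source term plays no role, so the letter $f$ is
free for other use.

Every polynomial $q$ of degree at most $m$ on an interval $\tau$ satisfies
\begin{equation}\label{eq:markov}
  \|q\|_{L_\infty(\tau)}^2\le\frac{(m+1)^2}{|\tau|}\,\|q\|_\tau^2
  \qquad\text{and}\qquad
  \|q'\|_\tau\le\frac{2\sqrt3\,m^2}{|\tau|}\,\|q\|_\tau .
\end{equation}
The first estimate is the Cauchy--Schwarz inequality applied to the Legendre
expansion of $q$. The second is~\cite[Theorem~3.91]{Schwab}.

The first two lemmas are standard, cf.~\cite{ST2,MDT}, and are proved for
completeness. For $v\in V_e$, let
\[
  [v]_{k\ell}:=v^{(k)}|_{\Gamma^{(k,\ell)}}-v^{(k,\ell)},\qquad
  d_k(v):=|v^{(k)}|_{H^1(\Omega^{(k)})}^2
  +\sum_{\ell\in\mathcal N_\Gamma(k)}\sigma_{k\ell}\,
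   \|[v]_{k\ell}\|_{\Gamma^{(k,\ell)}}^2,
\]
and $\|v\|_A^2:=\underline v^\top A\,\underline v$.

\begin{lemma}\label{lem:coercive}
There is a $\delta^*\ge1$, depending only on $C_1$ and $C_4$, such that
$\delta\ge\delta^*$ implies $\|v\|_A^2\eqsim\sum_k\alpha_kd_k(v)$ for all
$v\in V_e$. In this case, $A$ is positive definite on $\widetilde V$.
\end{lemma}
\begin{proof}
We apply the first estimate in~\eqref{eq:markov} to $\nabla(v^{(k)}\circ G_k)$
along the lines normal to each side of $\widehat\Omega$, on the knot span next
to that side. Transforming to the patch gives
\[
  \|\nabla v^{(k)}\|_{\partial\Omega^{(k)}}^2
  \le\delta^*\frac{p^2}{h_k}\,|v^{(k)}|_{H^1(\Omega^{(k)})}^2
\]
with some $\delta^*=\delta^*(C_1,C_4)\ge1$. Since
$\sigma_{k\ell}\ge\delta^*p^2/h_k$, the inequality
$|ab|\le a^2/(2\sigma_{k\ell})+\sigma_{k\ell}b^2/2$ bounds the normal derivative
terms of patch $k$ by $\frac12\alpha_kd_k(v)$. This proves the equivalence.

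If $v\in\widetilde V$ and $\|v\|_A=0$, then for each $k$ the functions $v^{(k)}$
and $v^{(k,\ell)}$ equal one constant. The primal constraints make the constants
of neighboring patches agree, and the Dirichlet condition makes them zero.
\end{proof}

\begin{lemma}\label{lem:algebra}
Suppose that for each $u\in\widetilde V$ there is a $w\in V_e$ with
$\underline w_\Gamma=D^{-1}B_\Gamma^\top B\underline u$ and
$\|w\|_A^2\le c\,\|u\|_A^2$. Then $\kappa(M_{\mathrm{sD}}F)\le c$.
\end{lemma}
\begin{proof}
The rows of $B$ act on disjoint pairs and $\theta_{k\ell}+\theta_{\ell k}=1$, so
$B_\Gamma D^{-1}B_\Gamma^\top=I$. Hence, for any vector $\underline\mu$, every
$w$ with $\underline w_\Gamma=D^{-1}B_\Gamma^\top\underline\mu$ satisfies
$B\underline w=\underline\mu$. It also lies in $\widetilde V$, because its
primal coefficients vanish. In particular, $B$ is surjective on $\widetilde V$.

The non-primal unit vectors and the columns of $\Psi$ form a basis $Z$ of
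$\widetilde V$ with
$Z^\top AZ=\operatorname{diag}(\widetilde A,\Psi^\top A\Psi)$. Thus
$F=BZ(Z^\top AZ)^{-1}Z^\top B^\top$. The minimization properties of Schur
complements give
\[
\begin{aligned}
  \underline\mu^\top F^{-1}\underline\mu
  &=\min\{\|u\|_A^2:\ u\in\widetilde V,\ B\underline u=\underline\mu\},\\
  \underline\mu^\top M_{\mathrm{sD}}\,\underline\mu
  &=\min\{\|w\|_A^2:\ w\in V_e,\
     \underline w_\Gamma=D^{-1}B_\Gamma^\top\underline\mu\}.
\end{aligned}
\]
Every $w$ in the second line is admissible in the first, so
$F^{-1}\le M_{\mathrm{sD}}$. The hypothesis, applied to the minimizer in the
first line, gives $M_{\mathrm{sD}}\le cF^{-1}$.
\end{proof}

For the next four lemmas, we fix a patch $k$ and work on its parameter domain.
We write
\[
  \mathcal S_i:=S[p,\Xi^{(k,i)}],\qquad h:=\widehat h_k,\qquad
  \varepsilon:=h/p^2,\qquad L(t):=1+\log(t/\varepsilon).
\]
We start with an approximation estimate, cf.~\cite{SMS}, and an inverse
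estimate, which uses the familiar bubble function argument.

\begin{lemma}\label{lem:approx}
For $f\in H^1(0,1)$ and $i\in\{1,2\}$, there is an $s\in\mathcal S_i$ that
agrees with $f$ at $0$ and $1$ and satisfies $\|s'\|\le\|f'\|$ and
$\|f-s\|\le h\|f'\|$.
\end{lemma}
\begin{proof}
Let $Q_m$ be the $L_2$-orthogonal projector onto the splines of degree $m$ with
simple knots at the inner breakpoints of $\mathcal S_i$. We show by induction
that $\|z-Q_mz\|\le h\|z'\|$ for all $z\in H^1(0,1)$. For $m=0$, this is the
Poincar\'e inequality on the knot spans.

Assume the claim for $m-1$, and let $s(x):=f(0)+\int_0^xQ_{m-1}f'$. Then $s$ is
in the range of $Q_m$ and $\|s'\|\le\|f'\|$. Since $Q_{m-1}$ preserves mean
values, $s(1)=f(1)$. With a primitive $z$ of $f-s$, integration by parts yields
\[
  \|f-s\|^2=-(f'-Q_{m-1}f',z)=-(f',z-Q_{m-1}z)\le h\,\|f'\|\,\|f-s\|.
\]
As $f$ was arbitrary, the claim holds for $m$. For $m=p$, the spline $s$ has the
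stated properties.
\end{proof}

\begin{lemma}\label{lem:inverse}
If $q$ is a polynomial of degree at most $p$ on an interval $\tau$ and
$f\in H^1(\tau)$, then
$\|q'\|_\tau\le2\|f'\|_\tau+12\,p^2|\tau|^{-1}\|q-f\|_\tau$.
\end{lemma}
\begin{proof}
Let $\eta:=|\tau|/(2p^2)$ and
$\chi:=\min\{1,\operatorname{dist}(\cdot,\partial\tau)/\eta\}$, so that
$\int_\tau(1-\chi)=\eta$. Applying~\eqref{eq:markov} to $q'$, we get
$((1-\chi)q',q')_\tau\le\frac12\|q'\|_\tau^2$ and
$\|(\chi q')'\|_\tau\le6p^2|\tau|^{-1}\|q'\|_\tau$. Therefore,
\[
\begin{aligned}
  \tfrac12\|q'\|_\tau^2\le(\chi q',q')_\tau
  &=(\chi q',f')_\tau-((\chi q')',q-f)_\tau\\
  &\le\|q'\|_\tau\big(\|f'\|_\tau+6p^2|\tau|^{-1}\|q-f\|_\tau\big),
\end{aligned}
\]
which is the assertion.
\end{proof}

We now come to the core of the proof. In the next two lemmas, $I=(a,b)$ is a
subinterval of $(0,1)$, the spline $g\in\mathcal S_1$ vanishes on
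$[0,1]\setminus I$, the function $U\in H^1(I\times(0,1))$ is arbitrary, and
\begin{equation}\label{eq:E}
  E:=|U|_{H^1(I\times(0,1))}^2+\varepsilon^{-1}\|g-U(\cdot,0)\|_I^2 .
\end{equation}

\begin{lemma}\label{lem:scales}
We have $\|g'\|^2\lesssim E/\varepsilon$. Moreover, for each
$t\in[\varepsilon,1]$ there is an $f\in H^1_0(0,1)$ with
\[
  \|g-f\|^2+t^2\|f'\|^2\lesssim t\,L(t)\,E.
\]
\end{lemma}
\begin{proof}
For $n\ge0$, let $\omega_n:=n\pi/|I|$, and let $c_n$ be the function
$\cos(\omega_n(x-a))$, normalized in $L_2(I)$. Set $\gamma_n:=(g,c_n)_I$ and
$U_n(y):=(U(\cdot,y),c_n)_I$. By Parseval's identity,
\[
  \|g'\|^2=\sum_n\omega_n^2\gamma_n^2,\qquad
  |U|_{H^1(I\times(0,1))}^2=\sum_n\big(\omega_n^2\|U_n\|^2+\|U_n'\|^2\big).
\]
From $U_n(0)^2\le\|U_n\|^2+2\|U_n\|\|U_n'\|$ and $\omega_n\le\omega_n^2$, we
obtain $\omega_nU_n(0)^2\le2\omega_n^2\|U_n\|^2+\|U_n'\|^2$. Consequently,
\begin{equation}\label{eq:cos}
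  \sum_n\min\{\omega_n,\varepsilon^{-1}\}\,\gamma_n^2
  \le2\sum_n\omega_nU_n(0)^2+\frac2\varepsilon\sum_n(\gamma_n-U_n(0))^2\le4E.
\end{equation}
For $t\ge\varepsilon$, we have
$\min\{1,t^2\omega_n^2\}\le t\min\{\omega_n,\varepsilon^{-1}\}$. So the partial
sum $g_t:=\sum_{\omega_n\le1/t}\gamma_nc_n$ satisfies
\begin{equation}\label{eq:gt}
  \|g-g_t\|_I^2+t^2\|g_t'\|_I^2
  =\sum_n\min\{1,t^2\omega_n^2\}\,\gamma_n^2\le4tE.
\end{equation}

On an open knot span that is not contained in $I$, the polynomial $g$ vanishes
on a subinterval, and hence identically. On the other knot spans, we use
Lemma~\ref{lem:inverse} with $f=g_\varepsilon$. Summing up and
using~\eqref{eq:gt} gives the first assertion:
\[
  \|g'\|^2\lesssim\|g_\varepsilon'\|_I^2+\varepsilon^{-2}\|g-g_\varepsilon\|_I^2
  \le4E/\varepsilon .
\]

It remains to correct the end values of $g_t$. The last estimate
and~\eqref{eq:cos} imply
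$\sum_n(\omega_n+\varepsilon\omega_n^2)\gamma_n^2\lesssim E$. Since
$c_n^2\le2/|I|$, the Cauchy--Schwarz inequality yields
\[
  \|g-g_t\|_{L_\infty(I)}^2
  \lesssim\frac{E}{|I|}\sum_{\omega_n>1/t}\frac1{\omega_n+\varepsilon\omega_n^2}
  \le E\Big(1+\int_{1/t}^\infty\frac{\mathrm d\omega}{\omega+\varepsilon\omega^2}\Big)
  \lesssim L(t)E.
\]
Here, the first summand was bounded by $|I|$, and the others were compared with
the integral, whose value is $\log(1+t/\varepsilon)$. As $g(a)=g(b)=0$, we have
$g_t^2\lesssim L(t)E$ at $a$ and $b$. Over a distance of at most $t$, the
function $g_t$ changes by at most $t^{1/2}\|g_t'\|_I\le2E^{1/2}$. Hence
$g_t^2\lesssim L(t)E$ on the set
$J:=\{x\in I:\operatorname{dist}(x,\partial I)<t\}$, and $|J|\le2t$.

Let $f:=\min\{1,\operatorname{dist}(\cdot,\partial I)/t\}\,g_t$ on $I$ and
$f:=0$ elsewhere. Then $f\in H^1_0(0,1)$, and the product rule
and~\eqref{eq:gt} give
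\[
  \|g-f\|+t\|f'\|\le\|g-g_t\|_I+t\|g_t'\|_I+2\|g_t\|_J
  \lesssim\big(t\,L(t)\,E\big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:extension}
There is a $v\in\mathcal S_1\otimes\mathcal S_2$ with $v(\cdot,0)=g$ that
vanishes on the other three sides of $\widehat\Omega$ and satisfies
$|v|_{H^1(\widehat\Omega)}^2\lesssim\Theta E$, with $\Theta$ as
in~\eqref{eq:new}.
\end{lemma}
\begin{proof}
Let $(\phi_j)$ be an $L_2$-orthonormal basis of $\mathcal S_1\cap H^1_0(0,1)$
whose derivatives are also orthogonal, and let $\mu_j:=\|\phi_j'\|$. By the
Friedrichs inequality, $\mu_j\ge\pi$. We expand $g=\sum_j\beta_j\phi_j$ and set
\[
  v(x,y):=\sum_j\beta_j\,\phi_j(x)\,\psi_j(y),
\]
where the profiles $\psi_j\in\mathcal S_2$, with $\psi_j(0)=1$ and
$\psi_j(1)=0$, are chosen below. This function has the required boundary values,
and orthogonality gives
\begin{equation}\label{eq:energy}
  |v|_{H^1(\widehat\Omega)}^2
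  =\sum_j\beta_j^2\big(\mu_j^2\|\psi_j\|^2+\|\psi_j'\|^2\big).
\end{equation}

First, we bound the tails of the expansion. For $t\in[h,1]$, take $f$ from
Lemma~\ref{lem:scales} and its approximation $s\in\mathcal S_1\cap H^1_0(0,1)$
from Lemma~\ref{lem:approx}. Let $P$ be the $L_2$-orthogonal projector onto the
span of the $\phi_j$ with $\mu_j>1/t$. Then $\|Ps\|\le t\|s'\|$, so
\[
  \|Pg\|\le\|g-f\|+\|f-s\|+t\|s'\|\le\|g-f\|+2t\|f'\|.
\]
This shows
\begin{equation}\label{eq:tail}
  T(t):=\sum_{\mu_j>1/t}\beta_j^2\lesssim t\,L(t)\,E
  \qquad\text{for all }t\in[h,1].
\end{equation}

For $\mu_j\le1/h$, let $\psi_j$ be the approximation of $\max\{0,1-\mu_jy\}$
from Lemma~\ref{lem:approx}. Then $\|\psi_j'\|\le\mu_j^{1/2}$ and
$\|\psi_j\|\le\mu_j^{-1/2}+h\mu_j^{1/2}\le2\mu_j^{-1/2}$. Since
$\mu_j\le2(\mu_j-1)=2\int_{1/\mu_j}^1t^{-2}\,\mathrm dt$, these indices
contribute to~\eqref{eq:energy} at most
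\[
  5\sum_{\mu_j\le1/h}\mu_j\beta_j^2\le10\int_h^1\frac{T(t)}{t^2}\,\mathrm dt
  \lesssim E\int_h^1\frac{L(t)}t\,\mathrm dt\le L(1)^2E.
\]

For $\mu_j>1/h$, let $\psi_j(y):=\max\{0,1-y/\zeta\}^p$, where $\zeta\eqsim h$
is the first positive knot of $\mathcal S_2$. This is the first B-spline, and
$\|\psi_j\|^2=\zeta/(2p+1)$ and $\|\psi_j'\|^2=p^2/((2p-1)\zeta)$. By
Lemma~\ref{lem:scales} and~\eqref{eq:tail}, these indices contribute, up to a
constant factor, at most
\[
  \frac hp\,\|g'\|^2+\frac ph\,T(h)\lesssim p\,E+p\,L(h)\,E.
\]

Finally, $L(h)=1+2\log p\lesssim p$ and $L(1)=L(h)+\log(H_k/h_k)$. Thus
$L(1)^2+p\,L(h)\lesssim\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:main}]
The boundary of a patch $\Omega^{(k)}$ has length at most $4C_1H_k$. The lower
bound on the lengths of the interfaces therefore gives
\begin{equation}\label{eq:geometry}
  |\mathcal N_\Gamma(k)|\lesssim1
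  \qquad\text{and}\qquad
  H_k\eqsim H_\ell\quad\text{for }\ell\in\mathcal N_\Gamma(k).
\end{equation}

Let $u\in\widetilde V$. We construct a function $w$ as required in
Lemma~\ref{lem:algebra}. For $\ell\in\mathcal N_\Gamma(k)$, let
\[
  g_{k\ell}:=u^{(k)}|_{\Gamma^{(k,\ell)}}-u^{(\ell,k)} .
\]
The primal coefficients cancel in this difference. So $g_{k\ell}$ is a
combination of traces of dual basis functions of $V^{(k)}$, and these vanish on
$\partial\Omega^{(k)}$ outside the interior of $\Gamma^{(k,\ell)}$, see
Subsection~\ref{subs:jump}.

We first extend $g_{k\ell}$ for one fixed pair $(k,\ell)$. After composing $G_k$
and $G_\ell$ with symmetries of the square, both pre-images of
$\Gamma^{(k,\ell)}$ lie on the side $y=0$. Let $\overline I\times\{0\}$ be the
pre-image under $G_k$. Then $g:=g_{k\ell}\circ G_k(\cdot,0)$, continued by zero,
belongs to $\mathcal S_1$ and vanishes on $[0,1]\setminus I$. Define
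$\rho:I\to(0,1)$ by $G_\ell(\rho(x),0)=G_k(x,0)$. The two geometry functions
traverse the interface with speeds comparable to $H_k\eqsim H_\ell$, so $\rho$
is bi-Lipschitz with $|\rho'|\eqsim1$. We choose
\[
  U(x,y):=u^{(k)}\big(G_k(x,y)\big)-u^{(\ell)}\big(G_\ell(\rho(x),y)\big).
\]
Then $g-U(\cdot,0)=[u]_{\ell k}\circ G_k(\cdot,0)$ on $I$. A change of variables
and $p^2/h_k\le\sigma_{\ell k}$ show that the quantity~\eqref{eq:E} satisfies
\[
  E\lesssim|u^{(k)}|_{H^1(\Omega^{(k)})}^2+|u^{(\ell)}|_{H^1(\Omega^{(\ell)})}^2
  +\frac{p^2}{h_k}\|[u]_{\ell k}\|_{\Gamma^{(k,\ell)}}^2\le d_k(u)+d_\ell(u).
\]
Mapping the function from Lemma~\ref{lem:extension} to the patch, we obtain
$v_{k\ell}\in V^{(k)}$ that equals $g_{k\ell}$ on $\Gamma^{(k,\ell)}$, vanishes
on the rest of $\partial\Omega^{(k)}$ and satisfies
\begin{equation}\label{eq:vkl}
  |v_{k\ell}|_{H^1(\Omega^{(k)})}^2\lesssim\Theta\,\big(d_k(u)+d_\ell(u)\big).
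\end{equation}

Now define $w\in V_e$ by
\[
  w^{(k)}:=\sum_{\ell\in\mathcal N_\Gamma(k)}\theta_{k\ell}\,v_{k\ell}
  \qquad\text{and}\qquad
  w^{(k,\ell)}:=-\theta_{k\ell}\,g_{\ell k}.
\]
Its primal coefficients vanish. Each of its dual coefficients in $V_e^{(k)}$ on
$\Gamma^{(k,\ell)}$ is $\theta_{k\ell}$ times the difference between the same
coefficient of $u$ and the one paired with it. This means that
$\underline w_\Gamma=D^{-1}B_\Gamma^\top B\underline u$. The jumps of $w$ are
\[
  [w]_{k\ell}=\theta_{k\ell}\,(g_{k\ell}+g_{\ell k})
  =\theta_{k\ell}\,\big([u]_{k\ell}+[u]_{\ell k}\big).
\]
Together with $\sigma_{k\ell}=\sigma_{\ell k}$, \eqref{eq:geometry}
and~\eqref{eq:vkl}, this gives
\[
  d_k(w)\lesssim\Theta\sum_{\ell\in\mathcal N_\Gamma(k)}\theta_{k\ell}^2\,
  \big(d_k(u)+d_\ell(u)\big).
\]
We multiply by $\alpha_k$, use
$\alpha_k\theta_{k\ell}^2\le\min\{\alpha_k,\alpha_\ell\}$ and sum over $k$. With
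Lemma~\ref{lem:coercive} and~\eqref{eq:geometry}, we arrive at
\[
  \|w\|_A^2\lesssim\Theta\sum_{k=1}^K\sum_{\ell\in\mathcal N_\Gamma(k)}
  \big(\alpha_kd_k(u)+\alpha_\ell d_\ell(u)\big)\lesssim\Theta\,\|u\|_A^2 .
\]
Lemma~\ref{lem:algebra} yields $\kappa(M_{\mathrm{sD}}F)\lesssim\Theta$, which
is the first inequality of the theorem. The second one holds because $p\ge1$ and
$H_k\ge h_k$.
\end{proof}

\end{document}
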